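# Every observation is equally influential: the limit law of case deletion in high-dimensional forward regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case deletion diagnostics assume that unusual observations change a fit more than ordinary ones do. We determine the exact first-order effect of case deletion on forward regression with Gaussian predictors, when the dimension $p$ far exceeds the sample size $n$, and find that this assumption fails. After $tn/\{2\log(p/n)\}^2$ steps, deleting one observation replaces a fraction $\pi(t)$ of the selected variables. The function $\pi$ is deterministic, tends to 0 and 1 at the two ends of its range, and comes from the smallest solution of a fixed point equation for two Brownian motions. It does not depend on the coefficients, on the errors or on which observation is deleted. With normal errors, the least influential single observation is asymptotically as influential as the most influential set of $n^{0.99}$ observations. An outlier stands out to first order only when its size reaches about $(n/\log p)^{1/2}$. The same law holds in a dense model in which the prediction error is still decreasing.

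## 1. Introduction

The standard way to judge the influence of an observation is to delete it and repeat the analysis [8]. For least squares, the resulting change is governed by the residual and the leverage of that observation. This is why influence can be used to single out suspicious cases.

Zhao, Leng, Li and Wang [22] took up this problem for $p\gg n$, where the analysis includes variable selection. They considered recomputing the Cook's distance with a selection method in place of least squares, and regarded its asymptotic theory, in the case of the LASSO, as apparently intractable. They therefore measured influence on the marginal correlations, which are an input to the LASSO, to sure independence screening and to forward regression. Their high-dimensional influence measure (HIM) has a $\chi^2(1)$ limit, and it was extended to multiple outliers in [23]. The effect of a deletion on the selected model itself was not determined.

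Later work has addressed that effect directly. Rajaratnam et al. [17] count the variables that enter or leave the LASSO model. Zhang, Asgharian and Lindquist [21] extend this count to general selectors and approximate its law through exchangeability. Precise results are available for convex estimators. Deletion changes a vanishing fraction of the elastic net support [3], and leave-one-out predictions have accurate one-step approximations [5]. Cui [9] finds the limiting distribution of influence for ridge-regularized M-estimators, and lists nonconvex methods and group deletion as open directions. In all these results the effect of one observation is a small perturbation of the fit.

We study forward regression, a basic selection and screening method [20]. Breiman [6] argued, by simulation and by analysis of a simple case, that subset selection is unstable. The entry time of the first false variable is studied in [18], and stabilization by random feature sampling in [16]. Instability alone does not tell a diagnostician how large the effect of a deletion is, or whether its size says anything about the deleted case. We answer both questions.

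Our first contribution is an exact limit law. The overlap between the selection paths with and without an observation converges to a universal function, on the scale of $n/\{2\log(p/n)\}^2$ steps. The convergence is uniform over observations and over small groups of observations.

Our second contribution is the uniqueness theorem behind this law. The limiting overlap solves a fixed point equation, and identical paths solve it too. We show that the deletion of one observation drives the paths away from this trivial solution, and that only one solution is then possible. Hence the limit retains no information about the perturbation.

Our third contribution is the consequence for diagnosis. The Cook's distance has a degenerate limit, group deletion adds nothing to single deletion, and outliers far above the detection level of HIM have only ordinary influence.

Section 2 gives the main results, Section 3 extends them to dense signals, and Section 4 concludes. All proofs are in the Appendix.

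## 2. Influence on forward regression

### 2.1. Linear model and deletion measures

Consider
$$Y=X\beta+\varepsilon,\tag{2.1}$$
where $X$ is $n\times p$ with columns $x_1,\dots,x_p$, and $\beta$ has support $\mathcal M$. Forward regression starts from $S_0=\emptyset$. It obtains $S_{k+1}$ from $S_k$ by adding the variable that most reduces the residual sum of squares. Let $\hat\beta_k$ be the least squares estimate on $S_k$.

For $I\subset\{1,\dots,n\}$, let $S_k^I$ and $\hat\beta_k^I$ be the same objects computed without the observations in $I$. We measure influence by
$$F_I=\frac{|S_k\setminus S_k^I|}{k},\qquad D_I=\frac{\|X(\hat\beta_k-\hat\beta^I_k)\|^2}{k\hat\sigma^2},\tag{2.2}$$
where $\hat\sigma^2=\|Y-X\hat\beta_k\|^2/(n-k)$. Here $2kF_I$ is the count used in [17, 21], and $D_I$ is the Cook's distance with the selection repeated. We write $F_i$ and $D_i$ when $I=\{i\}$.

To compare whole paths, put
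$$L=2\log(p/n),\qquad N=n/L^2,\qquad \hat q^I(s,t)=N^{-1}\,|S_{\lfloor sN\rfloor}\cap S^I_{\lfloor tN\rfloor}|.$$

### 2.2. The overlap equation

Let $B$ be a standard Brownian motion. We seek an upper semicontinuous function $\varphi\ge0$ such that
$$M_t(B)=\sup_{s\le t}\varphi(s)e^{B_s}\quad\text{satisfies}\quad EM_t(B)=t\ \text{ for all }t\ge 0.\tag{2.3}$$
If $B,B'$ are jointly Gaussian Brownian motions with $EB_sB'_t=q(s,t)$, define
$$\Phi q(s,t)=E\{M_s(B)\wedge M_t(B')\}.$$
The *overlap equation* is
$$q=\Phi q.\tag{2.4}$$

It has the following meaning. The score of a candidate variable moves like a Brownian motion as the residual changes, and (2.3) says that variables are selected at unit rate. Each selected variable supplies one increment of that motion. So the overlap of two paths determines the covariance of their scores, which in turn determines their overlap.

One solution is $q_1(s,t)=s\wedge t$, which describes identical paths. We need the solution at the other extreme.

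**Proposition 1.** *A function $\varphi$ satisfying (2.3) exists, and any two choices give the same $M_t(B)$ almost surely. The iterates $\Phi^j0$ increase to a solution $q_*$ of (2.4), and every solution satisfies $q\ge q_*$.*

### 2.3. Theoretical properties

The first theorem shows that $q_*$ is the only solution that separates from $q_1$ at the natural rate.

**Theorem 1.** *Fix $T\ge1$.*

1. *There are $c,C>0$ such that $ct^2\le t-q_*(t,t)\le Ct^2$ on $[0,T]$.*
2. *If $q$ solves (2.4) on $[0,T]^2$ and $\inf_{0<t\le T}\{t-q(t,t)\}/t^2>0$, then $q=q_*$ there.*
3. *The function $q_*$ is bounded on $[0,\infty)^2$.*

For the statistical result, let $n\to\infty$, fix $\gamma\in(0,1/2)$, and assume the following.

- **(C.1)** The entries of $X$ are independent $N(0,1)$. The vector $\varepsilon$ is nonrandom, and $Y$ is scaled so that $\|\varepsilon\|^2=n$.
- **(C.2)** $p\ge n^{1+\gamma}$ and $\log p=n^{o(1)}$.
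- **(C.3)** $|\mathcal M|\le n^{1/2-\gamma}$ and $\log(2+\|\beta\|)=n^{o(1)}$.

Errors that are random and independent of $X$ are covered by conditioning, so they may be heavy tailed, dependent or contaminated. Condition (C.2) includes $p=n^a$ for every $a>1$. Condition (C.3) imposes no lower bound on the nonzero coefficients.

Let $\mathcal I(m)$ be the family of nonempty sets $I$ with
$$|I|\le m,\qquad \sum_{i\in I}\varepsilon_i^2\le n/(\log p)^{1+\gamma}.$$

**Theorem 2.** *Suppose that (C.1)–(C.3) hold. For every $T$, in probability,*
$$\max_{I\in\mathcal I(n^{1/2-\gamma})}\ \sup_{s,t\le T}|\hat q^I(s,t)-q_*(s,t)|\to0,\tag{2.5}$$
$$\max_{I\in\mathcal I(n^{1-\gamma})}\ \sup_{s,t\le T}\{q_*(s,t)-\hat q^I(s,t)\}_+\to0.\tag{2.6}$$
*Moreover, if $k=\lfloor tN\rfloor$ with $t>0$ fixed, then $D_I/(2L)=F_I+o_P(1)$ uniformly over $\mathcal I(n^{1-\gamma})$.*

### 2.4. Influence diagnosis

From now on let $k=\lfloor tN\rfloor$, and put
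$$\pi(t)=1-q_*(t,t)/t .$$
By Theorem 1 and $q_*\ge\Phi0$, we have $0<\pi(t)<1$. Also $\pi(t)\asymp t$ as $t\to0$, and $1-\pi(t)\asymp1/t$ as $t\to\infty$. Thus $N$ is the model size at which the selection ceases to be reproducible after one deletion.

Suppose the errors are i.i.d. normal. With probability tending to one, $\mathcal I(n^{1-\gamma})$ then contains every nonempty set of at most $n^{1-\gamma}$ observations. Theorem 2 gives, in probability,
$$\max_{i\le n}\Big|\frac{D_i}{2L}-\pi(t)\Big|\to0,\qquad \frac{\max_{|I|\le n^{1-\gamma}}D_I}{\min_{i\le n}D_i}\to1 .$$
The same statements hold with $F_I$ in place of $D_I/(2L)$. Any fixed cutoff for the Cook's distance therefore flags every observation. A cutoff at any fixed multiple, greater than one, of the median distance flags none.

### 2.5. A power comparison with the marginal measure

We use the outlier model of [22, Section 2.5]. The errors are independent $N(0,1)$, except that a shift $c_1$ is added to the first. By Theorem 2 of [22], HIM separates that observation from the rest once $|c_1|\gg(\log n)^{1/2}$. Influence on forward regression behaves very differently.

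**Theorem 3.** *Consider this model, with $X$ as in (C.1), and assume (C.2) and (C.3). Then $\max_{i\ge2}|F_i-\pi(t)|\to0$ in probability. In addition:*

1. *If $c_1^2\le n/(\log p)^{1+\gamma}$, then $F_1\to\pi(t)$ and $\max_iD_i/\min_iD_i\to1$ in probability.*
2. *If $c_1^2\log p/n\to\infty$, then $F_1\to1$ in probability.*

For example, an outlier of $n^{0.49}$ standard deviations is obvious to HIM. Yet to first order it has the same influence on the selected model as any clean observation.

## 3. Extension to many weak signals

Under (C.3), most of the first $tN$ selected variables are irrelevant, so one might attribute these results to overfitting. To examine this, replace the columns outside $\mathcal M$ by
$$x_j=Z_j+g_j\varepsilon,\qquad Z_j\sim N(0,I_n),\quad g_j\sim N(0,\vartheta/n),\tag{3.1}$$
with everything independent and $\vartheta\ge0$ fixed. Condition (C.1) is the case $\vartheta=0$.

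In the corresponding population, $g$ is fixed and the error is standard normal. This is a normal linear model, and for $\vartheta>0$ every predictor has a nonzero coefficient. Let $\mathrm{PE}_k$ be the mean squared prediction error of $\hat\beta_k$ in this population.

**Proposition 2.** *Under (3.1), Theorem 2 holds with the same $q_*$, and with $D_I/\{2(1+\vartheta)L\}$ in place of $D_I/(2L)$. Moreover, $L(\mathrm{PE}_{\lfloor tN\rfloor}-1)\to(1-\vartheta)t$ in probability.*

So for $\vartheta>1$, prediction keeps improving throughout the transition.

## 4. Conclusion

For forward regression in high dimensions, the size of a deletion effect is to first order a property of the algorithm and the model size. Outliers should therefore be sought with residuals or marginal measures, which remain informative about individual cases.

Several questions remain. Our proofs use Gaussian columns that are independent given the response, and they do not cover general correlated designs. The results are first-order limits, so they leave open whether smaller fluctuations of $D_i$ carry information about outliers. Finally, the approximations used below have errors that decay only logarithmically, and we make no claim about accuracy at moderate $n$.

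## Appendix

We first study approximate solutions of (2.4), and prove Proposition 1 and Theorem 1. We then show that two runs of forward regression form an approximate solution. Finally, we show that a discrepancy $\delta$ between the runs grows to $c\sqrt\delta$ over a short window of steps. After order $\log\log n$ windows, Theorem 1(2) applies.

Several ingredients have earlier sources.

- Equation (2.3) is an inverse first-passage problem [2, 12]. Our uniqueness argument for it is that of Loynes [15]; see also [4].
- Lemma 3 is a form of the theory of statistically equivalent blocks and stopping sets [19, 24].
- Equation (2.4) is analogous to the two-copy equations of [1], and its nontrivial solution to the splitting flows of [14].
- The contraction in Theorem 1 combines the method of concave operators [13] with the chaos expansions used for noise sensitivity [7].

Fix $T\ge1$. Constants $c,C$ may depend on $T,\gamma,\vartheta$, but not on $n$, $t$ or $\eta$. We use two standard facts repeatedly.

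**(G1)** Suppose a centered Gaussian process satisfies $E(B_t-B_s)^2\le\kappa(t)-\kappa(s)$ for $s\le t$, on an interval where $\kappa$ increases by at most $r^2$. Then its oscillation there exceeds $yr$ with probability at most $Ce^{-cy^2}$. This follows from the Sudakov–Fernique inequality and Gaussian concentration.

**(G2)** Let $\xi$ be centered and jointly Gaussian with $B$. Reweighting by $\exp(\xi-E\xi^2/2)$ adds $E\xi B_s$ to $B_s$. By the Cauchy–Schwarz inequality, an event of reweighted probability at least $1/2$ has original probability at least $e^{-E\xi^2}/4$.

### A.1. Approximate solutions

An *$\eta$-pair* on $[0,T]$ consists of centered jointly Gaussian processes $B^1,B^2$, with continuous or step paths, and nonrandom functions $\varphi^1,\varphi^2\ge0$. With $M^a_t=\sup_{s\le t}\varphi^a(s)e^{B^a_s}$, we require for $a,b\in\{1,2\}$ that
$$|EM^a_t-t|\le\eta,\qquad |EB^a_sB^b_t-E(M^a_s\wedge M^b_t)|\le\eta,\tag{A.1}$$
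$$E(B^a_t-B^a_s)^2\le\kappa^a(t)-\kappa^a(s)\le C(t-s+\eta)\quad(s\le t),\tag{A.2}$$
for some functions $\kappa^a$. Every solution of (2.4) gives a $0$-pair.

**Lemma 1.** *There is a constant $K$ for which the following holds when $\eta$ is small and $\eta^{1/3}<t\le T$. Put $\omega(t)=\min(Kt^2,t/2)$, $J_t=(t-\omega(t),t]$, and fix $b\in\{1,2\}$.*

*(a) The middle third of $J_t$ contains a point $t^*$ with $\varphi^b(t^*)\ge te^{-Ct}$.*

*(b) The variable $R^b_t=\log(M^b_t/t)-B^b_t$ satisfies $E\exp\{(12+c/t)|R^b_t|\}\le C$. Also $E|M^1_t-M^2_t|\le Ct^2$.*

*(c) For each $\Lambda$, with probability at least $c_\Lambda>0$,*
$$\log\varphi^a(s)+B^a_s+\Lambda(t+|s-t|^{1/2})\le\log\varphi^b(t^*)+B^b_{t^*}$$
*for $a=1,2$ and all $s\notin J_t$ with $s\le\min(T,t+\Lambda t^2)$.*

**Proof.** We omit superscripts when only one process is involved. Jensen's inequality gives $\varphi(s)\le s+\eta$, so
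$$\log\varphi(s)\le\log t+(s-t+\eta)/t.\tag{A.3}$$
Let $W_t=\sup_{s\le t}\{|B_s-B_t|-(t-s)/(2t)\}$. Applying (G1) on the intervals $[t-2^jyt^2,t]$, $j\ge0$, gives
$$P(W_t>yt)\le Ce^{-cy}\qquad\text{when }t^2\ge\eta.\tag{A.4}$$
Also $\sup|B|$ has Gaussian tails, so $\|M_t\|_4\le Ct$.

(a) Write the middle third as $[t',t'+\omega/3]$. Suppose that $t\le t_1$, where $t_1$ is small depending on $K$, and that $\varphi\le t'$ on this interval. Then $M_{t'+\omega/3}\le t'e^{B_{t'}+W}$, where $W$ is the sum of $\eta/t'$, $W_{t'}$ and the oscillation of $B$ on the interval. We have $\|e^W-1\|_2\le C\sqrt K\,t$ and $Ee^{B_{t'}}\le1+Ct$, with $C$ independent of $K$. Taking expectations gives $Kt^2/3-\eta\le C\sqrt K\,t^2$, which is false for a large fixed $K$. So some $t^*$ has $\varphi(t^*)>t'\ge te^{-Ct}$.

For $t>t_1$, use instead
$$\omega/3-2\eta\le E(M_{t'+\omega/3}-M_{t'})\le C\sup_{[t',t'+\omega/3]}\varphi .$$

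(b) By (a) and (A.3), $-Ct+B_{t^*}-B_t\le R_t\le t+W_t$. The exponential moment follows from (G1) and (A.4) for small $t$, and from the Gaussian tails of $\sup|B|$ otherwise. Put $d=E|M_t^1-M_t^2|$. By (A.1), $E(B^1_t-B^2_t)^2\le d+4\eta$. Hence
$$d\le\|M^1_t+M^2_t\|_2\,\|\log M^1_t-\log M^2_t\|_2\le Ct\{t+(d+4\eta)^{1/2}\},$$
and so $d\le Ct^2$.

(c) Put $G^a_s=B^a_s-B^b_{t^*}$. By (b), (G1) and (A.4), with probability at least $1/2$ we have $G^a_s\le(t-s)_+/(2t)+C_\Lambda t$ for both $a$ and all $s\le t+\Lambda t^2$. In this range we also have
$$\Lambda|s-t|^{1/2}\le(t-s)_+/(2t)+C_\Lambda t .$$
By (a) and (A.3), the desired inequality then holds up to an additive term $C_\Lambda t$. We remove this term by a shift.

By (A.1), up to an error $4\eta$, $EG^a_sG^{a'}_{s'}$ equals
$$\int_0^\infty E\big(1\{y<M^a_s\}-1\{y<M^b_{t^*}\}\big)\big(1\{y<M^{a'}_{s'}\}-1\{y<M^b_{t^*}\}\big)\,dy .$$
The integrand is nonnegative. If $a=a'$ and $s\ge s'=t^*+\omega/3$, the integral is at least $E(M^a_{s'}-M^b_{t^*})_+\ge\omega/3-2\eta$. The same lower bound holds if $s\le s'=t^*-\omega/3$. Therefore
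$$\xi=t^{-1}\sum_{a=1,2}\big(G^a_{t^*-\omega/3}+G^a_{t^*+\omega/3}\big)$$
satisfies $E\xi G^a_s\ge ct$ for $s\notin J_t$. Also $E\xi^2\le C$, by (b). Apply (G2) to a large negative multiple of $\xi$. ∎

**Lemma 2.** *If $\eta_n\to0$, every sequence of $\eta_n$-pairs on $[0,T+1]$ has a subsequence along which $EB^1_sB^2_t$ converges uniformly on $[0,T]^2$ to a solution of (2.4).*

**Proof of Proposition 1 and Lemma 2.**

*Step 1: uniqueness of $M$.* Let $\varphi^1,\varphi^2$ satisfy (2.3), with the same $B$. For $y>0$, let $\tau_a$ be the first $s$ with $\varphi^a(s)e^{B_s}\ge y$. Under $dy\otimes P$, each $\tau_a$ has Lebesgue measure as its law.

Put $\tau=\tau_1\wedge\tau_2$. If $\tau\in\{\varphi^1\ge\varphi^2\}$ then $\tau=\tau_1$, and otherwise $\tau=\tau_2$. Hence $\{\tau\le t\}$ has measure at most $t$. This says that $E\max(M^1_t,M^2_t)\le t$, so $M^1_t=M^2_t$ almost surely.

*Step 2: limits of pairs.* By (A.1), the cross-covariances are Lipschitz up to $O(\eta_n)$. So they converge uniformly along a subsequence, to $q$ say. By (A.2) and (G1), the processes converge weakly to two Brownian motions with cross-covariance $q$. We may take this convergence to be uniform and almost sure.

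Along a further subsequence, the closures of $\{(s,y):0\le y\le\varphi_n^a(s)\}$ converge in the Hausdorff metric. The limit is the corresponding set for an upper semicontinuous function $\varphi^a$. It follows that
$$M^a_{t-}\le\liminf_n M^a_{n,t}\le\limsup_n M^a_{n,t}\le M^a_t .$$
Uniform integrability gives $EM^a_{t-}\le t\le EM^a_t$ for all $t$. By monotonicity, both expectations equal $t$ when $t<T+1$. Thus $\varphi^a$ satisfies (2.3) on this range, and $M^a_{n,t}\to M^a_t$ in $L^1$. Passing to the limit in (A.1), and using Step 1, proves Lemma 2.

Lemma 4 below, whose proof does not use Proposition 1, supplies such sequences for every $T$. A diagonal subsequence gives $\varphi$ on $[0,\infty)$.

*Step 3: the smallest solution.* We have
$$\Phi q(s,t)=\int_0^\infty P\{M_s(B)>y,\ M_t(B')>y\}\,dy .$$
By Slepian's inequality, $q\le q'$ pointwise implies $\Phi q\le\Phi q'$. By weak convergence and uniform integrability, $\Phi$ is continuous under pointwise limits. Since $\Phi0\ge0$, the iterates increase to a solution $q_*$. Any solution $q$ is nonnegative, so $q=\Phi^jq\ge\Phi^j0$. ∎

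### A.2. Proof of Theorem 1

For a kernel $H$ and weights $\alpha_i$ at finitely many times $t_i\in(0,T]$, write $H[\alpha]=\sum\alpha_i\alpha_jH(t_i,t_j)$. Write $\preceq$ for the positive semidefinite order. Put
$$\Psi H=q_1-\Phi(q_1-H),\qquad H_*=q_1-q_*.$$
The map $\Psi$ is pointwise monotone and takes nonnegative values.

If $0\preceq q\preceq q_1$, we can write $B=U+V$ and $B'=U+V'$. Here $U,V,V'$ are independent, $U$ has covariance $q$, and $V,V'$ have covariance $q_1-q$. Let
$$f_\alpha=\sum_i\alpha_i1\{y<M_{t_i}(B)\}.$$
With norms in $L^2(dy\otimes P)$,
$$\Phi q[\alpha]=\|E(f_\alpha\mid U)\|^2,\qquad q_1[\alpha]=\|f_\alpha\|^2.\tag{A.5}$$
So $\Phi$ preserves the class $\{0\preceq q\preceq q_1\}$ and is monotone on it for $\preceq$. In particular, $q_*$ lies in this class, and $q_*\preceq q$ for every solution $q$ in it.

*Step 1: decay away from the diagonal.* Use the $0$-pair given by $q_*$, and let $s\le t$. Lemma 1(b) gives $E(B^1_s-B^2_t)^2\le C(t-s+t^2)$. For $\theta\ge1$ we have $(y-1)_+\le y^\theta/\theta$. Take $\theta=3+2c_0/t$ with $c_0$ small. Hölder's inequality and Lemma 1(b) give
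$$H_*(s,t)=E(M^1_s-M^2_t)_+\le\frac{Ct}{\theta}\Big(\frac st\Big)^{\theta}e^{C\theta^2(t-s+t^2)}\le Ct^2\Big(\frac st\Big)^{3+c_0/t}.$$
The last inequality uses $(s/t)^{c_0/t}\le e^{-c_0(t-s)/t^2}$. By Bernoulli's inequality, the right side is at most $Cst(1+1/s-1/t)^{-2}$. This proves the upper bound in part 1.

For $\alpha\ge0$, put $\bar\alpha_j=\sum_i\alpha_it_i1\{j\le1/t_i<j+1\}$. Since $\sum_j(1+j)^{-2}<\infty$, the last bound implies
$$H_*[\alpha]\le C\sum_j\bar\alpha_j^2.\tag{A.6}$$

*Step 2: square-root response.* Suppose that $0\preceq H\preceq q_1$ and $H(t,t)\asymp t^2$ on $(0,T]$. We claim that for all small $\rho>0$, with $c$ depending on $H$ but not on $\rho$,
$$\Psi(\rho H)(s,t)\ge c\sqrt\rho\,st\qquad\text{if }|1/s-1/t|\le1.\tag{A.7}$$

Let $s\le t$, so that $t\le s+(1+T)s^2$. Write $B=U+V$ as above, where $V$ has covariance $H$, and set
$$B^\rho=U+(1-\rho)V+(2\rho-\rho^2)^{1/2}V'.$$
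Then $\Psi(\rho H)(s,t)=E\{M_s(B^\rho)-M_t(B)\}_+$.

Apply Lemma 1(a) and (c) at time $s$ to the $0$-pair $(B,B)$, and apply (G1) to $V$. With probability at least $c$, the supremum defining $M_t(B)$ is attained at some $\tau\in J_s$, with $M_t(B)\ge cs$ and $|V_\tau|\le Cs$. Given $(U,V)$, the variable $V'_\tau$ is centered normal with variance at least $cs^2$. So it exceeds $s$ with probability at least $c$. When all this happens,
$$M_s(B^\rho)\ge M_t(B)\exp(\sqrt\rho\,s-C\rho s),$$
which proves (A.7).

*Step 3: a positive semidefinite solution.* For $0<d\le1$, let
$$H_0(s,t)=st\,(d-|1/s-1/t|)_+/(4+2T).$$
With $g(x)=\sum\alpha_it_i1\{x<1/t_i\}$, we have
$$q_1[\alpha]=\int_0^\infty g^2,\qquad (4+2T)H_0[\alpha]=\int_0^\infty\{g(x-d)-g(x)\}^2dx .$$
Since $g$ is constant on $(-\infty,1/T)$, it follows that $0\preceq H_0\preceq q_1$.

By (A.7), $\Psi(\rho_0H_0)\ge\rho_0H_0$ for small $\rho_0$. The iterates $\Psi^j(\rho_0H_0)$ therefore increase to a fixed point $\bar H$ of $\Psi$. It satisfies
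$$\rho_0H_0\le\bar H\le H_*,\qquad 0\preceq\bar H\preceq H_* .$$

*Step 4: $\bar H=H_*$.* Apply (A.7) to $\bar H$, and use (A.6). For a small fixed $\rho$ and all $\alpha\ge0$,
$$\bar H[\alpha]\ge\Psi(\rho\bar H)[\alpha]\ge2\rho H_*[\alpha]\ge2\rho\bar H[\alpha].\tag{A.8}$$
Put $G=H_*-\bar H$, and let $\theta\ge0$ be the least number with $G[\alpha]\le\theta\bar H[\alpha]$ for all $\alpha\ge0$. It is finite by (A.8).

Write $B=U_0+U_1+V$, where the three terms are independent with covariances $q_*$, $G$ and $\bar H$. Let $f$ be a bounded smooth nondecreasing function of finitely many values of $B$. Let $f^{(m)}$ be its $m$th Wiener chaos component in $V$, given $(U_0,U_1)$. The function $\bar f(u)=Ef(u+V)$ has a nonnegative gradient, which we may use as a weight vector. The Gaussian Poincaré inequality in $U_1$, and integration by parts in $V$, give
$$E\operatorname{var}\{\bar f(U_0+U_1)\mid U_0\}\le E\,G[\nabla\bar f]\le\theta E\,\bar H[\nabla\bar f]=\theta E(f^{(1)})^2 .$$

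Both ends of this inequality are continuous in $f\in L^2(P)$. For $\alpha\ge0$ and fixed $y$, the function $f_\alpha$ is an $L^2$ limit of such $f$, because each supremum can be restricted to countably many times. Integrating over $y$ and using (A.5), we obtain
$$G[\alpha]\le\theta\|f_\alpha^{(1)}\|^2 .$$

On the other hand, $\bar H[\alpha]=\sum_{m\ge1}\|f^{(m)}_\alpha\|^2$. Mehler's formula and (A.8) give
$$2\rho\bar H[\alpha]\le\sum_{m\ge1}\{1-(1-\rho)^m\}\|f_\alpha^{(m)}\|^2\le\rho\bar H[\alpha]+\bar H[\alpha]-\|f^{(1)}_\alpha\|^2 .$$
Thus $G[\alpha]\le\theta(1-\rho)\bar H[\alpha]$ for all $\alpha\ge0$, which forces $\theta=0$. So $G$ vanishes on the diagonal. Being positive semidefinite, it vanishes everywhere.

The lower bound in part 1 now follows from $H_*\ge\rho_0H_0$. For part 2, choose $d$ so that $t-q(t,t)\ge4dt^2$. Every solution is 1-Lipschitz in each variable and is at most $q_1$, so $q_1-q\ge H_0$. Iterating $\Psi$ gives $q_1-q\ge\bar H=H_*$. Proposition 1 gives the reverse inequality.

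*Step 5: boundedness.* Write $B=U+V$ and $B'=U+V'$ for $q=q_*$, with running suprema $M,M'$. By (2.3), $\varphi(s)\le se^{-s/2}$, so $M_\infty<\infty$ almost surely. By part 1, $V'_s$ is nondegenerate for each $s>0$, so $M_1'$ is unbounded given $(U,V)$. Hence, for $s\ge1$,
$$H_*(1,s)\ge h:=E(M'_1-M_\infty)_+>0 .$$

Put $\Xi=\exp\{V_1-H_*(1,1)/2\}$. By (G2) and $0\le H_*(1,\cdot)\le1$,
$$E(M_t-M'_t)\Xi\ge e^h(t-1)-t,\qquad E(M_t+M'_t)\Xi^2\le Ct .$$
The Cauchy–Schwarz inequality gives $E|M_t-M'_t|\ge ct$ for large $t$.

Now let $d(s,t)=E(B_s-B'_t)^2=E|M_s-M'_t|$. This function is 1-Lipschitz in each variable and is at least $|s-t|$. Hence $d(s,t)\ge c(s+t)-C$. Split both suprema into unit intervals, and apply (G2) with $\xi=(B_i+B_j')/2$. The resulting shifts are Lipschitz, so
$$\sup q_*\le E(M_\infty M'_\infty)^{1/2}\le C\sum_{i,j\ge1}\sqrt{ij}\,e^{-d(i,j)/8}<\infty .\qquad∎$$

### A.3. Forward regression as an approximate solution

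We work under (3.1), which includes (C.1). Put $\varsigma^2=1+\vartheta$ and $e=\varepsilon/\sqrt n$. The columns outside $\mathcal M$ are i.i.d. and independent of $Y$. Their law $\mu$ is that of
$$x=\varsigma ze+w,$$
where $z\sim N(0,1)$ and $w$ is an independent standard normal vector in $e^\perp$. Let $z_j=\langle x_j,e\rangle/\varsigma$.

Let $Q(z)=2P\{N(0,1)>z\}$, and define $\ell$ by $pQ(\ell)=N$. Then $\ell^2=L+O(\log L)\asymp\log p$. Set
$$k_0=\lfloor n^{(1-\gamma)/2}\rfloor,\qquad\eta=(\log n)^{-\gamma/3},\qquad\Delta=\sqrt n/\ell .$$
Note that $1/\ell=o(\eta)$ and $\Delta^2=N\ell^2\{1+o(\eta)\}$.

A *run* is forward regression with $I=\emptyset$ or $I\in\mathcal I(n^{1-\gamma})$, for steps $k\le TN$. Deleting $I$ is equivalent to forcing the coordinate vectors $\mathbf 1_i$, $i\in I$, into the model. Let $P_k$ be the projection onto the orthogonal complement of these vectors and the columns in $S_k^I$. Let $n_k$ be its rank, and put $r_k=P_kY$.

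Step $k$ selects the column that maximizes $|\langle x,r_k\rangle|/\|P_kx\|$, with $0/0=0$. Call the maximum $b_k$, and define
$$\mathcal H_k=\Big\{x:\frac{|\langle x,r_k\rangle|}{\|P_kx\|}\ge b_k\Big\},\qquad \mathcal A_k=\bigcup_{s<k}\mathcal H_s,\qquad h_k(x)=\frac{\ell\langle x,r_k\rangle}{\varsigma\langle e,r_k\rangle}.$$
Ties involving a column outside $\mathcal M$ have probability zero. Such a column is therefore selected in the first $k$ steps exactly when it lies in $\mathcal A_k$. We drop the superscript $I$, and mark a second run by a prime.

**Lemma 3.** *Fix $Y$. Suppose that $m\ge2k$ candidate columns are i.i.d. with an absolutely continuous law $\nu$, and that any others are fixed. For a fixed set $G$, let $\mathsf K$ count the random columns in $\mathcal A_k\cap G$, and let $\mathsf E=m\nu(\mathcal A_k\cap G)$. For $0<\theta\le1$,*
$$P(|\mathsf K-\mathsf E|>\theta\mathsf E+u/\theta)\le4e^{-u}.$$

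**Proof.** Call a tuple of $i$ columns *closed* if the run offered only these and the fixed columns completes $k$ steps and selects all $i$ of them. Let $\mathcal A$ be the region $\mathcal A_k$ of that run. A subset of the random columns is exactly the selected subset if and only if it is closed and all other random columns avoid $\mathcal A$. Hence, for real $\lambda$,
$$Ee^{\lambda\mathsf K-(e^\lambda-1)\mathsf E}=\sum_{i\le k}\binom mi\int_{\rm closed}\{1-\nu(\mathcal A)\}^{m-i}e^{\lambda\mathsf K-(e^\lambda-1)\mathsf E}\,d\nu^i .$$

For $i\le m/2$ and $0\le y\le 1$, we have $\binom mi(1-y)^{m-i}\le2m^ie^{-my}/i!$. To see this, maximize the ratio at $y=i/m$ and use Stirling's formula. With $d\tilde\nu=me^{\lambda1_G}d\nu$, the sum is therefore at most
$$2\sum_i\frac1{i!}\int_{\rm closed}e^{-\tilde\nu(\mathcal A)}\,d\tilde\nu^i .$$
The $i$th term of this last sum is the probability that the run completes and selects $i$ points of a Poisson sample with intensity $\tilde\nu$. So the expectation is at most 2. Apply Markov's inequality with $\lambda=\pm\theta$. ∎

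We next list three properties that hold with probability tending to one.

**(E1)** Take any $3TN$ columns, together with the vectors $\sqrt n\,\mathbf 1_i$, $i\in I$, where $|I|\le n^{1-\gamma}$. Their Gram matrix divided by $n$ is within $C/\ell$ of the identity in operator norm. Also $\max_j|z_j|\le C\ell$ and $\sum_j(z_j^2-\ell^2)_+\le N\ell$.

The bounds on $z_j$ follow from a union bound and Markov's inequality. For the Gram matrices, recall that the singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie within $\sqrt{m'}+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [11]. Apply this to the chosen columns, and to their restriction to $I$, with $u=C(N\log p)^{1/2}\asymp\Delta$. Then take a union bound. The rank-one term due to $\vartheta$ has norm $O(\Delta)$.

**(E2)** For any two runs, equal or not, and all $k,k'\le TN+1$,
$$p\mu(\mathcal A_k\cap\mathcal A'_{k'})=|S_k\cap S'_{k'}|+O(n^{1-\gamma/3}).$$

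**(E3)** For runs with $|I|\le n^{1/2-\gamma}$, we have $p\mu(\mathcal A_{k_0})\le Ck_0$. For any two such runs, each set
$$\mathcal G=\{x\in\mathcal A_k\setminus\mathcal A'_{k'}:\ h'_s(x)\ge\ell^2/2\text{ for }k_0\le s<k'\}$$
contains at least $p\mu(\mathcal G)/3-2k_0$ columns outside $\mathcal M$.

To verify these, condition on the columns in $\mathcal M$, and first apply Lemma 3 to a single run. Next condition also on the columns chosen in the first $k'$ steps of the primed run. As in the proof of Lemma 3, the remaining columns are i.i.d. from $\mu$ conditioned to avoid $\mathcal A'_{k'}$. Apply Lemma 3 to the unprimed run. The normalizations differ from $p\mu$ by a factor $1+O(n^{-\gamma})$.

Use $(\theta,u)=(n^{-\gamma/3},n^{1-2\gamma/3})$ for (E2), and $(\theta,u)=(1/2,k_0)$ for (E3). In each case $u$ dominates the logarithm of the number of runs and steps, so a union bound applies.

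From now on assume (E1)–(E3). For $k\ge k_0$, define
$$B_k=h_k(w),\qquad\log\varphi_k=\ell^2-\frac{\ell b_k\sqrt{n_k}}{\varsigma\langle e,r_k\rangle}.$$
For $k<k_0$, put $B_k=B_{k_0}$ and $\varphi_k=0$. The data are now fixed, and $B_k$ is random only through the auxiliary vector $w$. Note that $h_k(x)=\ell z+B_k$. We assign step $\lfloor tN\rfloor$ to time $t$.

**Lemma 4.** *For large $n$, any two runs form an $\eta$-pair on $[0,T]$. Uniformly over runs and over $k,k'\ge k_0$,*
$$EB_kB'_{k'}=|S_k\cap S'_{k'}|/N+o(\eta),\tag{A.9}$$
$$\big\|\sqrt n(\hat\beta_k-\beta)-(\varsigma z_j1\{j\in S_k\})_j\big\|=o(\eta\Delta),\qquad\sum_{j\in S_k}|z_j^2-\ell^2|=o(\eta N\ell^2).\tag{A.10}$$

**Proof.**

*Step 1: the sparse signal.* We use the usual greedy contraction; see [10]. Adding all of $\mathcal M$ would reduce $\|r_k\|^2$ to at most $n$. By (E1), that reduction is at most $2n^{-1}\sum_{j\in\mathcal M}\langle x_j,r_k\rangle^2$. A single step gains at least $\max_j\langle x_j,r_k\rangle^2/(2n)$. Hence $(\|r_k\|^2-n)_+$ contracts by a factor $1-1/(4|\mathcal M|)$ at each step, and (C.3) gives $\|r_{k_0}\|^2\le n+1$. This bound is trivial if $\mathcal M=\emptyset$.

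The vector $\varepsilon-r_{k_0}$ lies in the span of the forced vectors and the columns in $S_{k_0}\cup\mathcal M$. The projection of $\varepsilon$ on this span has norm $O(\ell\sqrt{k_0}+\|\varepsilon_I\|)=o(\eta\Delta)$. Expanding $\|r_{k_0}\|^2\le n+1$ therefore gives $\|\varepsilon-r_{k_0}\|=o(\eta\Delta)$. By (E1),
$$\sqrt n\,\|\beta_{\mathcal M\setminus S_k}\|=o(\eta\Delta)\qquad(k\ge k_0).$$

The normal equations and (E1) now yield the first part of (A.10), and
$$r_k=\varepsilon-\frac{\varsigma}{\sqrt n}\sum_{j\in S_k}z_jx_j+o(\eta\Delta).\tag{A.11}$$
In particular, $\langle e,r_k\rangle=\sqrt n\{1+O(1/\ell)\}$. For $k_0\le s\le k$, it follows that
$$E(B_k-B_s)^2\le C\|r_k-r_s\|^2/\Delta^2=C(\|r_s\|^2-\|r_k\|^2)/\Delta^2\le C'\{(k-s)/N+\eta\}.$$
This is (A.2).

*Step 2: the selection regions.* Outside a set of $\mu$-measure $p^{-2}$, the quantities $|z|$, $\max_k|B_k|$ and $\max_k|\,\|P_kx\|-\sqrt{n_k}\,|$ are $O(\ell)$. Call $x$ *regular* if these bounds hold and $z\ge0$. For regular $x$ and $k\geq k_0$, membership in $\mathcal H_k$ means that
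$$|h_k(x)|+\log\varphi_k\ge\ell^2+O(n^{-1/3}).$$

Restricting to $B_k\ge0$ gives $\mu(\mathcal H_k)\ge Q\{\ell+(1-\log\varphi_k)/\ell\}/4-p^{-2}$. By (E2), $\mu(\mathcal H_k)\le CQ(\ell)$. Hence $\varphi_k\le C$. We may then drop the absolute value, so that for regular $x$,
$$x\in\mathcal H_k\iff h_k(x)+\log\varphi_k\ge\ell^2+O(n^{-1/3}).\tag{A.12}$$

The Mills ratio bounds give $|Q(\ell-y/\ell)/Q(\ell)-e^y|\le C\ell^{-1}(1+e^{3y})$ for all real $y$. Integrate (A.12) over $z$, and use the symmetry $x\mapsto-x$. Steps before $k_0$ are negligible by (E2). We obtain
$$E(M_s\wedge M'_t)=\frac pN\mu(\mathcal A_{\lfloor sN\rfloor+1}\cap\mathcal A'_{\lfloor tN\rfloor+1})+o(\eta)=\frac{|S_{\lfloor sN\rfloor}\cap S'_{\lfloor tN\rfloor}|}{N}+o(\eta).\tag{A.13}$$

*Step 3: the covariances.* Since $\varphi_k\le C$, we have $b_k\ge\varsigma\ell(1-C/\ell)$. Also $\|r_{k_0}-r_k\|^2=\sum_{k_0\le s<k}b_s^2$. Comparing this with (A.11) gives
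$$\sum_{j\in S_k}(z_j^2-\ell^2)\ge-o(\eta N\ell^2).$$
The positive parts are bounded by (E1), so the second part of (A.10) follows. By (A.11) and (E1),
$$EB_kB'_{k'}=\frac{\ell^2}{n}\sum_{j\in S_k\cap S'_{k'}}z_j^2+o(\eta),$$
which gives (A.9). Together with (A.13), this proves (A.1). ∎

### A.4. Amplification of one deletion

Consider the full run and a run with $I\in\mathcal I(n^{1/2-\gamma})$. Label them $a$ and $b$, in either order. Say that step $k$ is in $J_t$ if $k/N\in J_t$. Let $\mathcal H^a,\mathcal H^b$ be the unions of the sets $\mathcal H_k$ over these steps.

Let $z(w)$ be the least $z\in[0,2\ell]$ with $\varsigma ze+w\in\mathcal H^b$, when one exists. Let $k(w)$ be the first step in $J_t$ whose set contains that point.

Call $J_t$ *$\delta$-sensitive* if, for one of the labelings, there is a vector $v$ with $\|v\|\le1$ such that

- $P^a_kv=0$ for every step $k$ in $J_t$, and
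- the event that $k(w)$ exists and $|h^b_{k(w)}(v)|<\delta t$ has probability at most $1/\log n$.

Put $\delta_0=n^{-1/2-\gamma/4}$.

**Lemma 5.** *Let $\eta^{1/3}<t\le\bar t\le\min(T,t+4Kt^2)$, and suppose that $J_t$ is $\delta$-sensitive with $\delta_0\le\delta\le1$. Then one run selects, in steps $k\le tN$, at least $cN\delta t^2$ columns that the other does not select in steps $k\le\bar tN$. These columns satisfy $h_k(x_j)\ge\ell^2/2$ at every step $k_0\le k\le\bar tN$ of the other run.*

**Proof.** Write $v=\varsigma v_0e+\bar v$ with $\bar v\perp e$. The set $\mathcal H^a$ is invariant under translation by $v$. For $k_1=\lfloor tN\rfloor$ we have $h^a_{k_1}(v)=0$, so $\ell|v_0|=|h^a_{k_1}(\bar v)|\le C$.

For either run, the functional $h_k-h^a_{k_1}$ vanishes at $e$, and its norm is the standard deviation of $B_k-B^a_{k_1}$. By (A.2) and Lemma 1(b),
$$|h_k(v)|\le C_1(t+|k/N-t|^{1/2}).\tag{A.14}$$

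Take $w$ in the event of Lemma 1(c), with $\Lambda=C_1+4K+1$. At the cost of half its probability, we may also require that, for all steps of both runs,
$$|B_k|+|\langle w,\bar v\rangle|\le C,\qquad|\,\|P_kw\|-\sqrt{n_k}\,|+|\langle w,P_kv\rangle|\le C\ell .$$
Let $m$ be the maximum of $B^b_k+\log\varphi^b_k$ over the steps in $J_t$. By Lemma 1(a), $\log t-C\le m\le C$. By (A.12),
$$z(w)=\ell-\{m+O(n^{-1/3})\}/\ell .$$
After replacing $v$ by $-v$ if necessary, a set of such $w$ with probability at least $c$ also satisfies $h^b_{k(w)}(v)\ge\delta t$.

Let $\mathcal X$ consist of the points $x=\varsigma ze+w$ with $w$ in this set and
$$z(w)-\delta t/(2\ell)<z<z(w).$$
The normal density on this interval is at least $c\ell Q(\ell)e^m$. Hence $p\mu(\mathcal X)\ge cN\delta t^2$. Each $x\in\mathcal X$ has four properties.

(i) We have $x\notin\mathcal H^b$ and $x+v\in\mathcal H^b$. The first statement holds by the definition of $z(w)$. For the second, compare $x+v$ with $\varsigma z(w)e+w$ at step $k(w)$. The numerator of the score increases by a relative amount of at least $\delta t/(4\ell^2)$. The squared denominator changes by a relative amount $O(\ell/n+\delta t/\sqrt n)$, which is of smaller order.

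(ii) Neither $x$ nor $x+v$ lies in a set $\mathcal H_k$ of either run with $k_0\le k\le\bar tN$ and $k$ outside $J_t$. This follows from (A.12), (A.14) and the margin in Lemma 1(c).

(iii) Both points satisfy $h_k\ge\ell^2/2$ at all steps $k\ge k_0$ of both runs.

(iv) The densities of $\mu$ at $x$ and $x+v$ are within a constant factor of each other, since $|zv_0|+|\langle w,\bar v\rangle|\le C$.

By (i) and the invariance of $\mathcal H^a$, one of $x$ and $x+v$ lies in the symmetric difference of $\mathcal H^a$ and $\mathcal H^b$. By (iv), the points of that difference satisfying (ii) and (iii) have $p\mu$-measure at least $cN\delta t^2$. This quantity is at least $n^{1/2-\gamma/4-o(1)}$, which is of larger order than $k_0$. By (E3), we can therefore discard $\mathcal A^a_{k_0}\cup\mathcal A^b_{k_0}$. Apply (E3) to the larger of the two sides of the difference. ∎

### A.5. Proofs of the statistical results

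**Proof of Theorem 2.**

*Step 1: a first sensitive window.* Fix $t\in(0,T]$, and set $t_0=t$ and $t_{j+1}=t_j-\omega(t_j)$. Then $1/t_{j+1}\le1/t_j+2K$. Put $j_0=\lceil\log_2\log n\rceil$ and $R=\lceil8/\gamma\rceil$. For large $n$, we have $t_j>\eta^{1/3}$ whenever $j\le j_0+2R+1$.

We claim that, with probability tending to one, for every $I\in\mathcal I(n^{1/2-\gamma})$ one of the $R$ windows $J_{t_j}$, $j=j_0+2,j_0+4,\dots,j_0+2R$, is $\delta_0$-sensitive. Let $b$ be the full run, and take $v=\mathbf 1_i$ for some $i\in I$. The other run has $P_kv=0$ at all steps.

The law of $X$ is invariant under rotations that fix $e$; a similar invariance is used in [5]. Condition on the Gram matrix of $(X,\varepsilon)$. This fixes the full selection path, the covariances of $B$, and the law of $k(w)$ in each window. We may assume that (A.9) holds for the full run. Conditionally, and jointly in $k$,
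$$h_k(\mathbf 1_i)\overset d=\frac{\ell\varepsilon_i}{\varsigma\sqrt n}+(1-\varepsilon_i^2/n)^{1/2}h_k(\xi),$$
where $\xi$ is uniform on the unit sphere of $e^\perp$.

Choose one step from each of the $R$ windows. Their times are separated by at least $c\eta^{2/3}$. By (A.9), the covariance matrix of the corresponding $B_k$ has least eigenvalue at least $\eta$. Any $R$ orthonormal coordinates of $\sqrt n\,\xi$ have a bounded joint density. So the probability that $|h_k(\mathbf 1_i)|\le\delta_0T$ at all $R$ steps is at most
$$(C\delta_0\sqrt{n/\eta})^R\le n^{-2+o(1)}.$$

Integrate this bound against the product of the $R$ laws of $k(w)$. By Markov's inequality, all $R$ windows fail for this $i$ with probability at most $(\log n)^Rn^{-2+o(1)}$. A union bound over $i$ proves the claim.

*Step 2: iteration.* Suppose $J_{t_j}$ is $\delta$-sensitive, where $j\ge1$. Apply Lemma 5 with $\bar t=t_{j-1}$, and let $\mathcal B$ index the resulting columns. By (E1), the vector
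$$v=(2n|\mathcal B|)^{-1/2}\sum_{l\in\mathcal B}x_l$$
has norm at most one. Throughout $J_{t_{j-1}}$, the run that selected these columns has $P_kv=0$. The other run has
$$h_k(v)\ge c(|\mathcal B|/N)^{1/2}\ge c'\sqrt\delta\,t_{j-1}.$$
Thus $J_{t_{j-1}}$ is $c'\sqrt\delta$-sensitive, and we may assume $c'\le1$.

After at least $j_0$ iterations, the sensitivity is at least $c'^2\delta_0^{1/\log n}$, which is bounded below. A last application of Lemma 5, with $\bar t=t$, gives
$$t-\hat q^I(t,t)\ge ct^2-o(1)\qquad\text{for all }I\in\mathcal I(n^{1/2-\gamma}),\tag{A.15}$$
where $c$ does not depend on $t$.

*Step 3: identification of the limit.* Work with horizon $T+1$. There are events of probability tending to one on which (E1)–(E3) hold, and on which (A.15) holds for a finite set of $t$ that increases to all rationals in $(0,T]$.

Take any sequence of data sets from these events, and any sets $I_n\in\mathcal I(n^{1-\gamma})$. By Lemmas 4 and 2, every subsequence of $\hat q^{I_n}$ has a further subsequence converging uniformly to a solution $q$ of (2.4). Proposition 1 gives $q\ge q_*$, which proves (2.6). If $I_n\in\mathcal I(n^{1/2-\gamma})$, then (A.15) and Theorem 1(2) give $q=q_*$, which proves (2.5).

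Finally, $\hat\sigma^2\to1$ by (A.11). By (E1) and (A.10),
$$\|X(\hat\beta_k-\hat\beta_k^I)\|^2=2\varsigma^2L\,|S_k\setminus S^I_k|+o(NL).$$
This gives the statement about $D_I$. ∎

**Proof of Theorem 3.** Condition on the errors and rescale $Y$. The statement for $i\ge2$, and part 1, follow from Theorem 2 with $\gamma/2$ in place of $\gamma$.

In part 2, after rescaling, $a_n=|\varepsilon_1|\ell/\sqrt n\to\infty$ in probability. By (A.10), all but $o(N)$ indices $j\in S_k$ have $|z_j|\ge\ell/2$. Given the Gram matrix of $(X,\varepsilon)$, rotation invariance bounds the second moment of $X_{1j}-z_j\varepsilon_1/\sqrt n$ by $\|x_j\|^2/(n-1)\le3$. Hence all but $o_P(N)$ indices $j\in S_k$ have $|X_{1j}|\ge\sqrt{a_n}$.

The set $S_k^{\{1\}}$ is independent of the first row of $X$, so only $o_P(N)$ of its elements have this property. Therefore $F_1\to1$. ∎

**Proof of Proposition 2.** Theorem 2 was proved above under (3.1). Put $d=\hat\beta_k-\beta$, and set $g_j=0$ on $\mathcal M$. Then
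$$\mathrm{PE}_k=(1-g^\top d)^2+\|d\|^2 .$$
Given the data, the $g_j$ with $j\notin\mathcal M$ are independent normal variables, with means $\vartheta z_j/(\varsigma\sqrt n)$ and variances at most $\vartheta/n$. By (A.10), $Lg^\top d\to\vartheta t$ and $L\|d\|^2\to(1+\vartheta)t$ in probability. Substitution completes the proof. ∎
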